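# Equilibrium Selection from Noisy Gradients: The Minimax Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of selecting, among the solutions of a monotone variational inequality in $\mathbb R^d$, one that minimizes a convex criterion, when the operator is observed with noise. The main example is the choice of a best Nash equilibrium in a monotone game. Finding some $\varepsilon$-approximate solution takes about $\varepsilon^{-2}$ observations, while the best available guarantee for selection is $\varepsilon^{-4}$. When the equilibrium error is measured by the primal gap, we show that the minimax number of observations is $\varepsilon^{-4d/(d+1)}$, up to factors polynomial in $d$ and $\ln(1/\varepsilon)$. The exponent thus depends on the dimension, although the problem is convex. Our strategy combines a few very precise measurements with many coarse ones taken along random lines. For the weaker dual gap and $d\ge4$, we show that the optimal exponent lies between $4-24/(d+9)$ and $4-4/(d+1)$.

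## 1. Setting, earlier results, and contributions

We consider a nonempty, compact, convex subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$, and an unknown operator $F:\mathcal X\to\mathbb R^d$. The operator is $1$-Lipschitz and monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal X$. Its set of equilibria,
$$\mathcal S=\{x\in\mathcal X:\ \langle F(x),y-x\rangle\ge 0\ \text{ for all }y\in\mathcal X\},$$
is nonempty, compact, and convex (Facchinei and Pang, 2003, Chapter 2). A convex, $1$-Lipschitz criterion $f:\mathbb R^d\to\mathbb R$ ranks the equilibria. We fix a minimizer $x^\star$ of $f$ over $\mathcal S$ and write $f^\star=f(x^\star)$.

The learner must output a point that is nearly an equilibrium and nearly as good as $x^\star$. The first requirement is measured by the *primal gap*
$$\operatorname{gap}(x)=\max_{y\in\mathcal X}\ \langle F(x),x-y\rangle .$$
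Box A states the protocol.

> **Box A: Equilibrium selection from noisy observations**
>
> **Known:** the set $\mathcal X$; the criterion $f$; accuracies $0<\varepsilon\le\Delta\le1$.
>
> **Unknown:** the operator $F$ and the noise distributions.
>
> **For rounds** $t=1,\dots,T$:
> 1. The learner picks a query $x_t\in\mathcal X$, possibly at random.
> 2. It observes a vector $g_t$, freshly drawn from a distribution depending only on $x_t$, with mean $F(x_t)$ and $\mathbb E\|g_t\|^2\le1$.
>
> **Goal:** output an *$(\varepsilon,\Delta)$-selection*, that is, a point $\hat x\in\mathcal X$ with $\operatorname{gap}(\hat x)\le\varepsilon$ and $f(\hat x)\le f^\star+\Delta$.

**Earlier results in brief.** Without a criterion, about $\varepsilon^{-2}$ queries suffice (Juditsky et al., 2011; Chen and Luo, 2024; Alacaoglu, 2026). With a criterion and $\Delta=\varepsilon$, the best guarantees are of order $\varepsilon^{-4}$ (Jalilzadeh et al., 2024; Khalafi and Boob, 2025). They concern the *dual gap*, a weaker measure recalled in Section 2. This leaves the cost of selection in $\mathbb R^d$ anywhere between $\varepsilon^{-2}$ and $\varepsilon^{-4}$.

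**Contributions in brief.** We show that selection multiplies the cost $\varepsilon^{-2}$ by the factor
$$P=\Delta^{-2(d-1)/(d+1)} .$$

**1.** We give a strategy that uses $P\varepsilon^{-2}$ queries, up to a polynomial in $d$ and logarithmic terms (Theorem 1). For $\Delta=\varepsilon$ this is $\varepsilon^{-4d/(d+1)}$, which improves on $\varepsilon^{-4}$ in every fixed dimension. The criterion may also be observed with noise (Proposition 1).

**2.** We prove a matching lower bound in every dimension (Theorem 2). It holds even when $f$ is linear and $F$ is the gradient of a convex function.

**3.** We show that the exponent depends on the dimension for the dual gap as well, where it equals $4-\Theta(1/d)$ (Theorem 3).

### 1.1. Detailed comparison with the literature

**Selection by regularization.** The standard approach runs a first-order method on $F$ plus a small multiple of a subgradient of $f$. Kaushik and Yousefian (2021) obtained $\varepsilon^{-4}$ iterations in this way. For exactly observed Lipschitz operators, Samadi and Yousefian (2025) reduced this to $\varepsilon^{-2}$; see Dvurechensky et al. (2025, 2026) for composite and finite-sum extensions. The closest work to ours is by Khalafi and Boob (2025), whose bound for noisy Lipschitz operators is $\varepsilon^{-4}$. These analyses do not exploit the dimension. Faster rates are known under error bounds or strong convexity, which we do not assume.

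**Methods that exploit the dimension.** With exact observations, ellipsoid methods solve monotone variational inequalities (Lüthi, 1985). With noise, a cut is reliable only when the operator is large relative to the measurement error. Our main task is to decide what to do once no reliable cut is left. Vavasis (1993) obtained dimension-dependent exponents by balancing a grid search against a local method, for noiseless nonconvex minimization. In our problem such exponents arise despite convexity.

**Techniques that we borrow.** Shallow ellipsoid cuts and confidence boosting go back to Nemirovski and Yudin (1983). Proximal steps of geometrically decreasing size are a form of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Chen and Luo, 2024). Lemma 3 adapts the transportation and Brøndsted–Rockafellar arguments for enlargements of monotone operators (Burachik et al., 1999). Bisection on the value of the criterion was used in simple bilevel optimization by Wang et al. (2024) and Zhang et al. (2024). Trying step sizes on a doubling grid, with an observed violation replacing an unknown distance, appears in Chzhen et al. (2023). The lower bounds use the averaging argument of Auer et al. (2002), and the second one also uses the homogeneous embedding of Andersen and Ye (1999).

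### 1.2. Outline

Section 2 discusses the performance measures and the estimation tools. Section 3 states the strategy and analyzes it, first for a fixed target value of the criterion and then for an adaptive one. Section 4 gives the lower bounds and the limitations. Full proofs are in the appendices.

## 2. Performance measures, examples, and estimation tools

We write $\mathbb B(x,\rho)$ for closed Euclidean balls, $\Pi_K$ for the projection onto $K$, and $e_1,\dots,e_d$ for the canonical basis. Box A implies $\|F\|\le1$. The dual gap is
$$\operatorname{dgap}(x)=\max_{y\in\mathcal X}\ \langle F(y),x-y\rangle .$$
Both gaps vanish exactly on $\mathcal S$, and monotonicity gives $\operatorname{dgap}\le\operatorname{gap}$. Our upper bound therefore holds for both.

### 2.1. Two examples

**Best equilibrium of a game.** Player $i$ picks $x_i\in\mathcal X_i$ and has an expected loss $\ell_i(x)$ that is convex in $x_i$. Let $F=(\nabla_{x_i}\ell_i)_i$, assumed monotone. Then $\mathcal S$ is the set of Nash equilibria. When $f$ is a social cost, $f^\star$ determines the price of stability. By convexity,
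$$\sum_i\Big(\ell_i(x)-\min_{y_i\in\mathcal X_i}\ell_i(y_i,x_{-i})\Big)\le\operatorname{gap}(x),$$
so the primal gap bounds the total incentive to deviate.

**Best risk minimizer.** If $F$ is the gradient of a convex risk, then $\mathcal S$ is the set of risk minimizers and $f$ is a secondary objective, such as a norm. The primal gap is then the Frank–Wolfe gap.

### 2.2. Resolvents, and their estimation

We call $(p,a)\in\mathcal X\times\mathbb R^d$ a *graph pair* if $\langle F(p)-a,y-p\rangle\ge0$ for all $y\in\mathcal X$. For instance, $(x^\star,0)$ is a graph pair. Adding the defining inequalities of two graph pairs gives
$$\langle a-a',p-p'\rangle\ge\langle F(p)-F(p'),p-p'\rangle\ge0. \tag{1}$$

For $\lambda>0$ and $x\in\mathbb R^d$, the resolvent $J_\lambda(x)$ is the unique equilibrium of the strongly monotone operator $p\mapsto F(p)+(p-x)/\lambda$ on $\mathcal X$. We let
$$G_\lambda(x)=\big(x-J_\lambda(x)\big)/\lambda ,$$
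so that $(J_\lambda(x),G_\lambda(x))$ is a graph pair. The following standard facts hold for all graph pairs $(p,a)$ and all $x,x'\in\mathbb R^d$:
$$\|G_\lambda(x)-G_\lambda(x')\|\le\|x-x'\|/\lambda, \tag{2}$$
$$\langle G_\lambda(x),x^\star-x\rangle\le-\lambda\|G_\lambda(x)\|^2, \tag{3}$$
$$\|G_\lambda(x)\|\le\|a\|+\|x-p\|/\lambda, \tag{4}$$
$$\operatorname{gap}(x)\le2\|a\|+3\|x-p\|\qquad\text{if }x\in\mathcal X. \tag{5}$$
Appendix A proves them, together with the next lemma.

**Lemma 1.** *Fix $\eta\in(0,1]$ and $\beta\in(0,1/2]$. Each of the following tasks can be achieved with probability at least $1-\beta$ using $O(\eta^{-2}\ln(1/\beta))$ queries.*

1. *Given $x\in\mathbb R^d$ and $\lambda>0$, find $p\in\mathcal X$ with $\|p-J_\lambda(x)\|\le\lambda\eta$. Then $(x-p)/\lambda$ estimates $G_\lambda(x)$ within $\eta$.*
2. *Given $x\in\mathcal X$, estimate $F(x)$ within $\eta$.*

We refer to either task as a *call at precision $\eta$*. A call *succeeds* if its error bound holds.

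## 3. A strategy combining ellipsoid cuts with a search along lines

The strategy tests target values $v$ of the criterion, called *levels*. A level is *valid* if $v\ge f^\star+\Delta/2$. With each level we associate two known convex sets,
$$K^-=\{f\le v-\Delta/4\}\cap\mathbb B(0,2)\qquad\text{and}\qquad K=\{f\le v\}\cap\mathbb B(0,3).$$
The parameters are
$$\alpha=\frac{\varepsilon}{16},\qquad \rho=\frac{\Delta}{504\,d^{3/2}},\qquad \kappa=\Delta^{2/(d+1)},\qquad r=\min\{1,\,4d^{3/2}\kappa\},$$
$$\eta=\frac{\rho\alpha}{28\,d\,r},\qquad \lambda=\frac{\rho^2}{4\eta}=\frac{7dr\rho}{\alpha},\qquad L=\lceil\log_2(1/\alpha)\rceil .$$
They satisfy $\eta\le1$ and $\kappa^{-(d-1)}=\kappa^2/\Delta^2=P$.

### 3.1. Analysis for a fixed level $v$

The first phase shrinks an ellipsoid around $x^\star$ for as long as reliable cuts exist. We write ellipsoids as $E=c+Q\,\mathbb B(0,1)$, where $Q$ is invertible with orthogonal columns. *Cutting $E$ along* $h\neq0$ means replacing $E$ by an ellipsoid that contains
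$$\big\{y\in E:\ \langle h,y-c\rangle\le\|Q^{\top}h\|/(2d)\big\} \tag{6}$$
and has volume at most $\mathrm e^{-1/(24d)}\operatorname{vol}(E)$. Appendix B.1 constructs such an ellipsoid.

> **Box B: Localization at level $v$**
>
> Start from $E=\mathbb B(0,2)$. Declare failure if $K^-$ is empty, or as soon as the number of cuts exceeds $24d^2\ln(2/\rho)$.
> 1. Form the $2d$ *probes* $c\pm Qe_i/(4d)$.
> 2. If some probe $z$ lies outside $K^-$, cut $E$ along $h=z-\Pi_{K^-}(z)$ and go to Step 1.
> 3. Estimate $G_\lambda(z)$ at precision $\eta$ for each probe $z$. If some estimate $h$ satisfies $\|Q^\top h\|\ge20d\eta$, cut $E$ along $h$ and go to Step 1.
> 4. Return $E$.

**Lemma 2.** *If $v$ is valid and all calls succeed, Box B returns an ellipsoid $E\supseteq\mathbb B(x^\star,\rho)$. Each of its probes $z$ lies in $K^-$ and satisfies $\|Q^\top G_\lambda(z)\|\le\rho\alpha/r$.*

The returned ellipsoid may still be large. However, the absence of a cut forces $x^\star$ to be accompanied by a whole set of good starting points.

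**Lemma 3.** *Assume the conclusions of Lemma 2. Let $Z$ be the convex hull of the probes, and let $Y=(1-r)x^\star+rZ$. Then $Y\subseteq E\cap K^-$, and*
$$\|G_{\tau/\alpha}(y)\|\le2\alpha\qquad\text{for all }y\in Y\text{ and all }\tau\ge7d\rho .$$

The second phase looks for $Y$. We denote by $\pi_i$ the orthogonal projection along $e_i$.

> **Box C: Search along lines at level $v$**
>
> **Inputs:** the ellipsoid $E$ returned by Box B; an integer $N$.
>
> For each $i\le d$, take $N+1$ lines parallel to $e_i$: one through $c$, and $N$ through independent uniform points of $\pi_i(E)$.
>
> **For** each line that meets $K$, each endpoint $b$ of its intersection with $K$, each power of two $\tau\in[7d\rho,1]$, and each integer $\ell$ with $|\ell|\le18\sqrt d$:
> 1. Let $x_0=b+\ell\tau e_i$, where $e_i$ is the direction of the line.
> 2. For $k=0,\dots,L$, let $\mu_k=2^{-k}\tau/\alpha$, and let $x_{k+1}$ be an estimate of $J_{\mu_k}(x_k)$ at precision $\alpha/(2L+2)$.
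> 3. Compute an estimate $\hat g$ of $F(x_{L+1})$ at precision $\varepsilon/8$.
> 4. If $f(x_{L+1})\le v$ and $\max_{y\in\mathcal X}\langle\hat g,x_{L+1}-y\rangle\le3\varepsilon/4$, accept $x_{L+1}$ and stop.
>
> Declare failure if no point is accepted.

**Lemma 4.** *If all calls succeed, any accepted point $x$ satisfies $\operatorname{gap}(x)\le\varepsilon$ and $f(x)\le v$. Moreover, assume that $E$ satisfies the conclusions of Lemma 2. Then, with probability at least $1-\exp(-N/(d^2P))$, the lines drawn are such that a point is accepted whenever all calls succeed.*

*Proof sketch.* Lemmas 2–4 are proved in Appendix B. Lemma 2 follows from (3) and a volume argument. For Lemma 3, we average inequality (1) at $x^\star$, where it has no error, and at the probes, where its error is of order $\rho\alpha/r$. The weight $r$ brings the error down to $\rho\alpha$.

For Lemma 4, a random point of $E$ would fall in $Y$ with probability about $\kappa^d$, while a random line meets $Y$ with probability about $\kappa^{d-1}$. It remains to find the right place on the line. A point $y$ at depth $t$ inside $K$ only needs to be located within a fraction of $t$, because moves of that size stay in $K$. In some coordinate direction, $y$ is at distance about $t$ from an endpoint of its chord. A geometric grid starting from the endpoints therefore suffices. ∎

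**Choice of $r$.** Up to factors in $d$ and logarithms, Box B costs $r^2/(\varepsilon\Delta)^2$ queries and Box C costs $r^{-(d-1)}/\varepsilon^2$. The value $r=1$ gives $(\varepsilon\Delta)^{-2}$, the cost of regularization. The two costs balance when $r^{d+1}\approx\Delta^2$.

### 3.2. Full strategy, with an adaptive level

Since $f^\star$ is unknown, we choose the level by bisection. *Testing* a level means running Box B and then Box C. The test fails if either box does.

> **Box D: Bisection on the level**
>
> **Input:** a risk $\delta\in(0,1)$. Set $R=1+\lceil\log_2(8/\Delta)\rceil$ and $N=\lceil d^2P\ln(2R/\delta)\rceil$.
> 1. Let $v_\pm=f(0)\pm2$ and test $v_+$. If the test fails, output any point of $\mathcal X$ and stop.
> 2. While $v_+-v_->\Delta/2$, test the midpoint. It replaces $v_+$ if a point is accepted, and $v_-$ otherwise.
> 3. Output the last accepted point.

**Theorem 1.** *Let $d\ge1$, $0<\varepsilon\le\Delta\le1$, and $\delta\in(0,1)$. With the risk $\beta$ of each call set as in Appendix C, Box D outputs an $(\varepsilon,\Delta)$-selection with probability at least $1-\delta$. For a numerical constant $C$, it uses at most*
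$$C\,d^{11}\,\ln^7\!\Big(\frac{4d}{\varepsilon\delta}\Big)\ \varepsilon^{-2}\,\Delta^{-2(d-1)/(d+1)}$$
*queries.*

### 3.3. Discussion of the bound

For $\Delta=\varepsilon$ and fixed $d$, both errors decrease as $T^{-(d+1)/(4d)}$, up to logarithmic factors. This gives $T^{-1/2}$ on the line, $T^{-3/8}$ in the plane, and $T^{-1/3}$ in dimension three. The rate $T^{-1/4}$ of regularization is the limit as $d\to\infty$.

A social cost is often known only through samples. Appendix D shows that this does not change the rate.

**Proposition 1.** *Assume that $f$ is unknown, and that a query at any $x\in\mathbb B(0,3)$ returns unbiased estimates of $f(x)$ and of a subgradient at $x$, with mean squared errors at most $1$. A variant of Box D then satisfies Theorem 1, with these queries included in the count.*

## 4. Optimality of the rate, and limitations

Both lower bounds apply to all adaptive, randomized strategies that make at most $T$ queries. They use Gaussian noise and a known linear criterion, and are proved in Appendix E.

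**Theorem 2.** *Let $d\ge1$ and $0<\varepsilon\le\Delta\le1/640$. There exist a set $\mathcal X$ and a linear criterion $f$ with the following property. If a strategy outputs an $(\varepsilon,\Delta)$-selection with probability at least $3/4$ on all instances of Box A in which $F$ is the gradient of a convex function, then*
$$T\ge\frac{10^{-6}}{d}\ \varepsilon^{-2}\,\Delta^{-2(d-1)/(d+1)} .$$

The reference instance has a flat, $(d-1)$-dimensional set of equilibria. Each alternative hides a better equilibrium in one cell of width $r$. Inside that cell the operator changes by about $\varepsilon$. Outside it, monotonicity requires a change of only about $\varepsilon\Delta/r$. The learner must either detect this weak signal or inspect the cells one by one. These are the two costs balanced in Section 3.1.

**The dual gap.** The instances of Theorem 2 are easy for the dual gap, which grows only quadratically near their equilibria. We therefore hide a second object: a point $y$ that certifies that the dual gap of the output is large.

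**Theorem 3.** *There is a numerical constant $c>0$ such that the following holds for all $d\ge4$ and $\varepsilon\le c$. There exist a set $\mathcal X$ and a linear criterion $f$ such that any strategy ensuring $\operatorname{dgap}(\hat x)\le\varepsilon$ and $f(\hat x)\le f^\star+\varepsilon$, with probability at least $3/4$ on all instances of Box A, has*
$$T\ge\frac cd\ \varepsilon^{-4+24/(d+9)} .$$

The exponent exceeds $2$ for all $d\ge4$. Under either gap, selection is thus polynomially harder than finding some equilibrium, even in a fixed dimension.

**Limitation 1: The exact exponent for the dual gap.** Theorems 1 and 3 place it between $4-24/(d+9)$ and $4-4/(d+1)$. We do not determine it.

**Limitation 2: Factors in $d$.** We did not optimize the powers of $d$ and of the logarithm. Theorem 1 improves on the dimension-free bounds only when $\varepsilon^{-4/(d+1)}$ exceeds these factors.

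**Limitation 3: Form of the criterion.** We assume $\varepsilon\le\Delta$, and Proposition 1 queries $f$ outside $\mathcal X$. Unlike the regularization approach, we do not cover an upper level given by a general monotone operator.

## Appendix A. Proofs of (2)–(5) and of Lemma 1

**Inequalities (2)–(5).** Let $G=G_\lambda(x)$ and $G'=G_\lambda(x')$. Applying (1) to the graph pairs $(x-\lambda G,G)$ and $(x'-\lambda G',G')$ gives
$$\langle G-G',x-x'\rangle\ge\lambda\|G-G'\|^2 .$$
This implies (2). It also implies (3), since $G_\lambda(x^\star)=0$.

Applying (1) to $(x-\lambda G,G)$ and $(p,a)$ gives $\langle G-a,G-a'\rangle\le0$, where $a'=(x-p)/\lambda$. So $G$ lies in the ball with diameter $[a,a']$. Hence $\|G\|\le(\|a+a'\|+\|a-a'\|)/2\le\|a\|+\|a'\|$, which is (4).

Finally, for $x,y\in\mathcal X$,
$$\langle F(x),x-y\rangle=\langle F(x)-F(p),x-y\rangle+\langle F(p),x-p\rangle+\langle F(p),p-y\rangle .$$
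The three terms are at most $2\|x-p\|$, $\|x-p\|$, and $\langle a,p-y\rangle\le2\|a\|$, respectively. This proves (5).

**Proof of Lemma 1.** Start from any $p_0\in\mathcal X$. For $n\ge0$, query $p_n$, observe $g_n$, and set
$$p_{n+1}=\Pi_{\mathcal X}\Big(\frac{np_n+x-\lambda g_n}{n+1}\Big).$$
By its definition, $\bar p=J_\lambda(x)$ satisfies $\bar p=\Pi_{\mathcal X}\big((n\bar p+x-\lambda F(\bar p))/(n+1)\big)$. Projections are nonexpansive, so
$$(n+1)^2\,\mathbb E\|p_{n+1}-\bar p\|^2\le\mathbb E\big\|n(p_n-\bar p)-\lambda(g_n-F(\bar p))\big\|^2\le n^2\,\mathbb E\|p_n-\bar p\|^2+4\lambda^2 .$$
The second inequality holds because the cross term has a nonpositive expectation, by monotonicity. Thus $\mathbb E\|p_n-\bar p\|^2\le4\lambda^2/n$. For $n=\lceil144/\eta^2\rceil$, Markov's inequality gives $\|p_n-\bar p\|\le\lambda\eta/3$ with probability at least $3/4$.

Run $\lceil8\ln(1/\beta)\rceil$ independent copies. By Hoeffding's inequality, with probability at least $1-\beta$, more than half of the outputs are within $\lambda\eta/3$ of $\bar p$. Return an output that is within $2\lambda\eta/3$ of more than half of the outputs, or any output if there is none. On the above event such an output exists. It is within $\lambda\eta$ of $\bar p$, because two majorities intersect.

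For the second task, apply the same rule to empirical means of $n$ observations. ∎

## Appendix B. Proofs of Lemmas 2, 3, and 4

### B.1. Proof of Lemma 2

**Step 1: Cuts exist.** After an affine change of variables, the set (6) is $\{\|y\|\le1,\ y_1\le1/(2d)\}$. For $\theta=1/(d+2)$, its points satisfy
$$\|y\|^2+\theta\,\big(y_1-1/(2d)\big)(y_1+1)\le1 .$$
Completing the square, this inequality defines an ellipsoid
$$(1+\theta)(y_1-c_1)^2+\sum_{i\ge2}y_i^2\le A,\qquad\text{with}\quad A\le1+\frac\theta{2d}+\frac{\theta^2}4 .$$
The squared ratio of its volume to that of the unit ball is
$$\frac{A^d}{1+\theta}\le\exp\Big(\frac\theta2+\frac{d\theta^2}4-\theta+\frac{\theta^2}2\Big)=\mathrm e^{-\theta/4}.$$
The ratio itself is therefore at most $\mathrm e^{-1/(8(d+2))}\le\mathrm e^{-1/(24d)}$.

**Step 2: Cuts preserve $\mathbb B(x^\star,\rho)$.** Since $v$ is valid and $\rho\le\Delta/4$, this ball lies in $K^-$, and thus in the initial ellipsoid. Fix $y$ in the ball. Every probe $z$ satisfies $\langle h,z-c\rangle\le\|Q^\top h\|/(4d)$. By (6), it suffices to show that $\langle h,y-z\rangle\le\|Q^\top h\|/(4d)$ for the probe $z$ that triggers the cut.

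For a cut made in Step 2 of Box B, $\langle h,y-z\rangle\le0$ because $y\in K^-$. For a cut made in Step 3, inequality (3) gives
$$\langle G_\lambda(z),y-z\rangle\le\rho\|G_\lambda(z)\|-\lambda\|G_\lambda(z)\|^2\le\frac{\rho^2}{4\lambda}=\eta .$$
As $\|y-z\|\le4$, we get $\langle h,y-z\rangle\le5\eta\le\|Q^\top h\|/(4d)$.

**Step 3: Conclusion.** The volume never falls below $(\rho/2)^d$ times its initial value. At most $24d^2\ln(2/\rho)$ cuts are therefore made, and Box B returns an ellipsoid.

All of its probes lie in $K^-\subseteq\mathbb B(0,2)$. Comparing opposite probes gives $\|Qe_i\|\le8d$. The columns of $Q$ are orthogonal, so its operator norm is at most $8d$. Since no cut was made in Step 3, every probe satisfies
$$\|Q^\top G_\lambda(z)\|\le20d\eta+8d\eta=\rho\alpha/r .\qquad∎$$

### B.2. Proof of Lemma 3

The inclusion $Y\subseteq E\cap K^-$ holds by convexity. Since $E$ contains a ball of radius $\rho$, all singular values of $Q$ are at least $\rho$. For every probe $z$ and every $y\in E$, we thus have
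$$\|G_\lambda(z)\|\le\alpha/r\qquad\text{and}\qquad\langle G_\lambda(z),z-y\rangle\le2\rho\alpha/r. \tag{7}$$

Fix $y\in Y$ and $\mu=\tau/\alpha\ge7d\rho/\alpha$. Let $p=J_\mu(y)$ and $a=G_\mu(y)$, so that $y-p=\mu a$. For a probe $z$, write $G=G_\lambda(z)$. Applying (1) to $(p,a)$ and $(z-\lambda G,G)$, and then using (7),
$$\begin{aligned}\langle a,z-p\rangle&\le\langle G,z-y\rangle+\langle G,y-p\rangle+\lambda\big(\langle a,G\rangle-\|G\|^2\big)\\&\le\frac{2\rho\alpha}r+\frac{\alpha\mu\|a\|}{r}+\frac{\lambda\|a\|^2}4 .\end{aligned}$$
The left-hand side is affine in $z$, so the final bound holds for all $z\in Z$. Inequality (1) also gives $\langle a,x^\star-p\rangle\le0$. Combining these two bounds with weights $r$ and $1-r$,
$$\mu\|a\|^2=\langle a,y-p\rangle\le2\rho\alpha+\alpha\mu\|a\|+r\lambda\|a\|^2/4 .$$
Now $r\lambda\le7d\rho/\alpha\le\mu$ and $\rho\le\mu\alpha/7$. Dividing by $\mu$ gives
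$$\tfrac34\|a\|^2\le\tfrac27\alpha^2+\alpha\|a\|,$$
which forces $\|a\|\le2\alpha$. ∎

### B.3. Proof of Lemma 4

Since $\mathcal X$ has diameter at most $2$, the empirical gap in Step 4 of Box C is within $\varepsilon/4$ of the true gap. This proves the first claim. It also shows that a candidate lying in $K$ with gap at most $\varepsilon/2$ is accepted. We now exhibit such a candidate.

**Step 1: Effect of the proximal steps.** Suppose that $\|x_0-y\|\le\tau$ for some $y\in Y$. Let $\eta'=\alpha/(2L+2)$ and $a_k=\|G_{\mu_k}(x_k)\|$. By Lemma 3 and (2), $a_0\le3\alpha$.

Apply (4) at $x_{k+1}$, with the graph pair $(J_{\mu_k}(x_k),G_{\mu_k}(x_k))$. This gives
$$a_{k+1}\le a_k+\mu_k\eta'/\mu_{k+1}=a_k+2\eta' .$$
Hence $a_k+2\eta'\le4\alpha$ for all $k\le L$. It follows that $\|x_{k+1}-x_k\|\le\mu_k(a_k+\eta')\le4\cdot2^{-k}\tau$. Summing these bounds, and using (5) together with $\mu_L\le1$,
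$$\|x_{L+1}-y\|\le9\tau\qquad\text{and}\qquad\operatorname{gap}(x_{L+1})\le2a_L+3\eta'\le8\alpha=\varepsilon/2. \tag{8}$$

**Step 2: Each $y\in Y$ has a good coordinate direction.** Let $t_i(y)$ be the distance from $y$ to the nearer endpoint of the chord $K\cap(y+\mathbb Re_i)$, and let $t(y)=\min_it_i(y)$. Since $y\in K^-$ and $f$ is $1$-Lipschitz, $\Delta/4\le t(y)\le3$. The set $K$ contains the $2d$ points $y\pm t(y)e_i$, so by convexity it contains $\mathbb B(y,t(y)/\sqrt d)$.

Let $Y_i=\{y\in Y:t_i(y)=t(y)\}$. Suppose that one of the lines parallel to $e_i$ contains a point $y\in Y_i$. One of the endpoints $b$ used on this line then satisfies
$$\|b-y\|\le t(y). \tag{9}$$
Let $\tau$ be the power of two such that
$$\frac{t(y)}{18\sqrt d}<\tau\le\frac{t(y)}{9\sqrt d}.$$
Then $\tau\le1$ and $\tau>\Delta/(72\sqrt d)=7d\rho$, so Box C tries this value. By (9), $\|b-y\|<18\sqrt d\,\tau$, so some admissible $\ell$ gives $\|x_0-y\|\le\tau$. By (8), the resulting candidate lies in $K$ and has gap at most $\varepsilon/2$.

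**Step 3: Such a line is drawn.** If $r=1$, then $c\in Y$ and one of the lines through $c$ works. If $d=1$, the only line contains $Y$. We may therefore assume that $d\ge2$ and $r=4d^{3/2}\kappa$.

The set $Z$ contains $c+(E-c)/(4d^{3/2})$. Hence $Y$ contains a translate $E'$ of $\kappa(E-c)$. The functions $t_i$ are concave on $K$, and thus continuous on its interior. So the sets $E'\cap Y_i$ are compact. They cover $E'$, so one of them has volume at least $\kappa^d\operatorname{vol}(E)/d$. Fix such an index $i$.

Let $D$ be the length of the longest chord of $E$ parallel to $e_i$. The chords of $E'$ in this direction have length at most $\kappa D$. Also,
$$\operatorname{vol}(E)\ge D\operatorname{vol}_{d-1}(\pi_i(E))/d .$$
Indeed, by affine invariance it suffices to check this for a ball, which contains a double cone filling a fraction $1/d$ of its circumscribed cylinder. Fubini's theorem now gives
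$$\operatorname{vol}_{d-1}\big(\pi_i(E'\cap Y_i)\big)\ge\frac{\kappa^d\operatorname{vol}(E)}{d\,\kappa D}\ge\frac{\kappa^{d-1}}{d^2}\operatorname{vol}_{d-1}(\pi_i(E)).$$
Each of the $N$ random lines parallel to $e_i$ therefore meets $Y_i$ with probability at least $1/(d^2P)$. The claim follows by independence. ∎

## Appendix C. Proof of Theorem 1

**Step 1: Number of queries.** Let $\Lambda=\ln(4d/(\varepsilon\delta))$. Box D tests at most $R$ levels. The quantities $R$, $L$, and $\ln(2/\rho)$ are all $O(\Lambda)$.

At each level, Box B makes $O(d^3\Lambda)$ calls at precision $\eta$, where
$$\eta^{-2}=\frac{784\,d^2r^2}{\rho^2\alpha^2}=O\Big(\frac{d^8\kappa^2}{\Delta^2\varepsilon^2}\Big)=O\big(d^8P\varepsilon^{-2}\big).$$
Box C uses $O(d^3P\Lambda)$ lines, $O(\sqrt d\,\Lambda)$ triples $(b,\tau,\ell)$ per line, and $O(\Lambda)$ calls per triple. Each of these calls has precision $\Omega(\varepsilon/\Lambda)$.

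The total number of calls is thus bounded by a deterministic number $N_{\rm calls}=O(d^{7/2}P\Lambda^4)$. We run every call with $\beta=\delta/(2N_{\rm calls})$. Since $P\le\varepsilon^{-2}$, we have $\ln(1/\beta)=O(\Lambda)$. By Lemma 1, the total number of queries is
$$O\big((d^{11}\Lambda^3+d^{7/2}\Lambda^7)\,P\varepsilon^{-2}\big).$$

**Step 2: The favorable event.** All calls succeed with probability at least $1-\delta/2$. Consider a level at which the conclusions of Lemma 2 hold. Conditionally on the past, the lines lack the property of Lemma 4 with probability at most $\delta/(2R)$.

By a union bound, two properties hold together with probability at least $1-\delta$. First, every test of a valid level accepts a point. Second, every point accepted at a level $v$ has gap at most $\varepsilon$ and criterion at most $v$.

**Step 3: Bisection.** Since $|f^\star-f(0)|\le1$, the initial $v_+$ is valid and the initial $v_-$ is not. On the favorable event, $v_-$ is replaced only by levels that are not valid. Thus $v_-<f^\star+\Delta/2$ throughout. The output was accepted at the final level $v_+$, and $v_+\le v_-+\Delta/2<f^\star+\Delta$. ∎

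## Appendix D. Proof of Proposition 1

Let $\nu=\Delta/100$. As in Lemma 1, we estimate values and subgradients of $f$ within $\nu$, at a cost of $O(\Delta^{-2}\ln(1/\beta))$ queries each. We write $\hat f$ for the estimated values and assume that all estimates succeed. The strategy uses $f$ in four places.

**Step 2 of Box B.** We drop the test of whether $K^-$ is empty. If a probe has $\|z\|>2$, we cut along $h=z$, which satisfies $\langle h,y-z\rangle\le0$ on $\mathbb B(0,2)$. Otherwise, if a probe has $\hat f(z)>v-\Delta/3$, we cut along its estimated subgradient $h$, declaring failure if $h=0$. For a valid level and $y\in\mathbb B(x^\star,\rho)$,
$$\langle h,y-z\rangle\le f(y)-f(z)+4\nu\le-\Delta/6+\rho+5\nu<0 .$$
If no such cut is made, all probes lie in $K^-$. The proof of Lemma 2 is therefore unchanged.

**Endpoints in Box C.** We identify the line with $\mathbb R$, and start from its intersection $[l,u]$ with $\mathbb B(0,3)$, skipping the line if this is empty. At the midpoint $x$, we set $u=x$ if $\hat f(x)>v-\nu$ and the estimated slope is positive. Otherwise we set $l=x$. We stop when $u-l\le\Delta/4$, and use $l$ in place of the right endpoint.

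Let $y\in K^-$ lie on the line, and let $x^+$ be the true right endpoint. We claim that $l\le x^+$ and $u\ge y$ throughout.

- If $\hat f(x)\le v-\nu$, then $x\in K$, so $x\le x^+$.
- If $\hat f(x)>v-\nu$, then $f(x)\ge f(y)+\Delta/5$. By convexity, the slope at $x$ has the sign of $x-y$ and magnitude at least $\Delta/25>\nu$. Its sign is thus estimated correctly.

Both cases preserve the claim. The final $l$ lies in $[y-\Delta/4,x^+]$, so $|l-y|\le x^+-y$. The left endpoint is treated symmetrically. This preserves (9), the only property of the endpoints that we used.

**Acceptance.** We replace the test $f(x_{L+1})\le v$ by $\hat f(x_{L+1})\le v+\nu$. Points of $K$ still pass it, and accepted points have criterion at most $v+2\nu$.

**Initial levels.** We take $v_\pm=\hat f(0)\pm2$. As before, $v_+$ is valid and $v_-$ is not.

The output is an $(\varepsilon,\Delta+2\nu)$-selection, so it suffices to run the strategy with both accuracies halved. We added $O(1)$ estimates per probe or candidate, and $O(\Lambda)$ per line. Since $\Delta\ge\varepsilon$, the counts of Appendix C still hold. ∎

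## Appendix E. Proofs of Theorems 2 and 3

The parameters introduced in this appendix are independent of those of Section 3. The noise is $\mathcal N(0,I/(2d))$, so the moment condition of Box A holds whenever $\|F\|\le1/2$.

We use two standard facts. First, a Lipschitz map on a convex body is monotone if the quadratic form of its Jacobian is nonnegative almost everywhere. Second, a ball of radius $R_0$ in $\mathbb R^k$ contains at least $(R_0/(2r))^k$ points at mutual distances at least $2r$, because the balls of radius $2r$ around a maximal such family cover it.

### E.1. A testing lemma

**Lemma 5.** *Let $F_0,F_1,\dots,F_M$ be operators and $U_1,\dots,U_M$ disjoint subsets of $\mathcal X$, such that*
$$\|F_j(x)-F_0(x)\|^2\le A+B\,\mathbf 1\{x\in U_j\}\qquad\text{for all }x\in\mathcal X\text{ and }j\ge1 .$$
*Let $\mathbb P_j$ be the law of the queries, observations, and output of a strategy under $F_j$. If an event has probability at most $1/2$ under $\mathbb P_0$ and at least $3/4$ under every other $\mathbb P_j$, then*
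$$T\ge\frac1{8d\,(A+B/M)} .$$

*Proof.* Pinsker's inequality and the chain rule give, for each $j\ge1$,
$$\frac18\le\mathrm{KL}(\mathbb P_0,\mathbb P_j)=d\ \mathbb E_0\sum_{t}\|F_j(x_t)-F_0(x_t)\|^2 .$$
We average over $j$ and use that each query lies in at most one $U_j$. ∎

### E.2. Proof of Theorem 2

**Step 1: The instances.** We first assume $d\ge2$. Write $x=(s,q)\in\mathbb R\times\mathbb R^{d-1}$, and let
$$\mathcal X=\{|s|\le1/2,\ \|q\|\le1/2\},\qquad f(s,q)=s,$$
$$\sigma=10\Delta,\qquad a=\frac{\varepsilon}{2\Delta},\qquad r=\frac{\sigma^{2/(d+1)}}4 .$$
Then $a\le1/2$ and $a\sigma=5\varepsilon$. Since $\sigma\le1/64$, we also have $r\ge\sigma$. Pick points $q_1,\dots,q_M$ of norm at most $1/2$, at mutual distances at least $2r$, with
$$M\ge M_0:=\sigma^{-2(d-1)/(d+1)} .$$

Let $H$ be the Huber function on $\mathbb R^{d-1}$, whose gradient is the projection onto the unit ball. Let $W$ be a radial function on $\mathbb R^d$ with gradient
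$$\nabla W(\xi)=\min\{\|\xi\|,(1-\|\xi\|)_+\}\ \xi/\|\xi\|,\qquad\nabla W(0)=0 .$$
We set $F_j=\nabla\phi_j$, where $\phi_0(s,q)=as^2/2$ and, for $j\ge1$,
$$\phi_j(s,q)=\frac{as^2}2+a\sigma^2\Big[H\Big(\frac{q-q_j}r\Big)+W\Big(\frac s\sigma+1,\ \frac{q-q_j}r\Big)\Big].$$

**Step 2: They are admissible.** Almost everywhere, the Hessian of $W$ has eigenvalues in $[-1,1]$, and it vanishes outside the unit ball. The Hessian of $H$ has eigenvalues in $[0,1]$, and it equals the identity inside the unit ball.

In the variables $(s/\sigma,(q-q_j)/r)$, the Hessian of $\phi_j/(a\sigma^2)$ therefore lies between $0$ and $2I$. Since $r\ge\sigma$, the function $\phi_j$ is convex and its gradient is $2a$-Lipschitz, where $2a\le1$.

Let $U_j=\{\|q-q_j\|<r\}$. As $\|\nabla H\|\le1$ and $\|\nabla W\|\le1/2$,
$$\|F_j-F_0\|\le\frac{a\sigma^2}r+\frac{a\sigma}2\,\mathbf 1_{U_j}=\frac{20\varepsilon}{\sqrt{M_0}}+\frac{5\varepsilon}2\,\mathbf 1_{U_j}. \tag{10}$$
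Together with $\|F_0\|\le1/4$, this gives $\|F_j\|\le1/2$.

**Step 3: A correct strategy tells them apart.** For $j\ge1$, the operator $F_j$ vanishes at $(-\sigma/2,q_j)$. So $f^\star\le-5\Delta$, and every $(\varepsilon,\Delta)$-selection has $s\le-4\Delta$. Under $F_0$, any point with $s\le-4\Delta$ has gap at least $a|s|(|s|+1/2)>\varepsilon$.

We apply Lemma 5 to the event that the output has $s\le-4\Delta$. By (10), we may take $A=800\varepsilon^2/M_0$ and $B=12.5\,\varepsilon^2$. Since $M_0\ge P/100$,
$$T\ge\frac{M_0}{6500\,d\,\varepsilon^2}\ge\frac{10^{-6}P}{d\,\varepsilon^2}.$$

For $d=1$, we drop the variable $q$ and the function $H$. The same argument applies with $M=1$, $U_1=\mathcal X$, and $A=0$. ∎

### E.3. Proof of Theorem 3

We build the instances on a larger set and rescale them in the last step.

**Step 1: The instances.** Let $n=\lfloor d/2\rfloor-1\ge1$ and $k=d-2-n\ge n$. Write $x=(t,w,s,q)\in\mathbb R\times\mathbb R^n\times\mathbb R\times\mathbb R^k$, and let
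$$\mathcal X_0=\{\|w\|\le t\le1,\ |s|\le1,\ \|q\|\le1\}\subseteq\mathbb B(0,2),\qquad f(x)=s .$$
For a parameter $\sigma\in(0,1]$, define $r$, $M_0$, and $\gamma$ by
$$(2r)^{n+6}=\sigma^2,\qquad M_0=(2r)^{-n},\qquad\gamma=\frac{\sigma^2}{4r^3}=\frac{2\sigma}{\sqrt{M_0}} .$$
Pick at least $M_0$ points $q_j$ in the unit ball of $\mathbb R^k$, at mutual distances at least $2r$. Pick at least $M_0$ points $u_j$ in the unit ball of $\mathbb R^n$ in the same way.

With ratios set to $0$ at $t=0$, all our operators have the form
$$F(x)=\Big(s-\frac{\|w\|^2}t+\varphi(x),\ \ w,\ \ -t,\ \ \psi(q)\Big).$$
The reference operator $F_0$ has $\varphi=\min\{\sigma,r^2t\}$ and $\psi=0$. There are two families of alternatives.

- The operator $F_j^{\rm eq}$ hides an equilibrium. It has
$$\varphi=\min\big\{\sigma,\ r^2t+\sigma(1-\|q-q_j\|/r)_+\big\},\qquad\psi(q)=\gamma\,\Pi_{\mathbb B(0,1)}\big((q-q_j)/r\big).$$
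- The operator $F_j^{\rm cert}$ hides a certificate. It has
$$\varphi=\min\big\{\sigma,\ r^2t,\ \|w-tu_j\|^2/t\big\},\qquad\psi=0 .$$

We have $\|w/t\|\le1$, $\sigma/r\le2$, and $\gamma/r\le4$. The norms and Lipschitz constants of all these operators are therefore bounded by a numerical constant $C_0\ge1$.

**Step 2: Monotonicity.** Consider a direction $(\dot t,\dot w,\dot s,\dot q)$ and let $u=w/t$. When $\varphi$ and $\psi$ vanish, the quadratic form of the Jacobian is
$$\dot t\big(\dot s-2\langle u,\dot w\rangle+\|u\|^2\dot t\big)+\|\dot w\|^2-\dot s\dot t=\|\dot w-\dot tu\|^2\ge0 .$$
The map $\psi$ is monotone. Almost everywhere, the gradient of $\varphi$ equals that of a term attaining the minimum. It thus suffices to check each term.

The term $\sigma$ adds nothing to the quadratic form, and the term $r^2t$ adds $r^2\dot t^2$. For $F_j^{\rm eq}$, on the set $\{\|q-q_j\|<r\}$, the second term of $\varphi$ and the map $\psi$ together add at least
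$$r^2\dot t^2-\frac\sigma r|\dot t|\,\|\dot q\|+\frac\gamma r\|\dot q\|^2=\Big(r|\dot t|-\frac{\sigma}{2r^2}\|\dot q\|\Big)^2\ge0 .$$
For $F_j^{\rm cert}$, the third term turns the first component of $F$ into $s-2\langle w,u_j\rangle+t\|u_j\|^2$. The whole quadratic form is then $\|\dot w-\dot tu_j\|^2\ge0$. All the operators are therefore monotone.

**Step 3: The two families require different outputs.** The operator $F_j^{\rm eq}$ vanishes at $(0,0,-\sigma,q_j)$, so $f^\star\le-\sigma$. Any $x$ with $f(x)\le f^\star+\sigma/5$ thus has $s\le-4\sigma/5$.

For $F_j^{\rm cert}$, we take $y=(0,0,1,0)$ and then $y=(1,u_j,0,0)$ in the definition of the dual gap. This gives
$$\operatorname{dgap}(x)\ge t\qquad\text{and}\qquad\operatorname{dgap}(x)\ge-t\|u_j\|^2+\langle u_j,w\rangle-s\ge-2t-s .$$
Hence $-s\le3\operatorname{dgap}(x)$. Any $x$ with $\operatorname{dgap}(x)\le\sigma/5$ thus has $s\ge-3\sigma/5$.

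**Step 4: Both families are close to $F_0$.** Every $\varphi$ takes values in $[0,\sigma]$, so
$$\|F_j^{\rm eq}-F_0\|^2\le\gamma^2+\sigma^2\,\mathbf 1\{\|q-q_j\|<r\},$$
$$\|F_j^{\rm cert}-F_0\|^2\le\sigma^2\,\mathbf 1\{t>0,\ \|w/t-u_j\|<r\}.$$
Within each family, the sets in the indicators are disjoint.

**Step 5: Rescaling and conclusion.** Let $\mathcal X=\mathcal X_0/2$, and replace each operator $F$ by $x\mapsto F(2x)/(2C_0)$. The new operators are $1$-Lipschitz and have norm at most $1/2$. The differences bounded in Step 4 only decrease.

Take $\sigma=20C_0\varepsilon$, which is at most $1$ if $c$ is small enough. If $\hat x$ meets the requirements of the theorem, then $2\hat x$ has dual gap at most $4C_0\varepsilon=\sigma/5$ in the original problem. Its excess criterion there is at most $2\varepsilon\le\sigma/5$.

Let $\mathcal E$ be the event that $2\hat x$ has $s\le-4\sigma/5$. By Step 3, $\mathcal E$ has probability at least $3/4$ under every $F_j^{\rm eq}$, and its complement has probability at least $3/4$ under every $F_j^{\rm cert}$. One of these two events has probability at most $1/2$ under $F_0$. Applying Lemma 5 to that event and the corresponding family,
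$$T\ge\frac1{8d\,(\gamma^2+\sigma^2/M_0)}=\frac{M_0}{40\,d\,\sigma^2}=\frac{\sigma^{-4+12/(n+6)}}{40\,d}.$$
Since $n+6\ge(d+9)/2$ and $\sigma\le1$, the theorem follows. ∎
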